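# Optimal algebraic rules for full-step quadratic regularization of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a quadratically regularized Newton method can be on nonconvex functions of $n$ variables with $L$-Lipschitz Hessian. We assume that $L$ is known, that every step is taken in full, and that the nonnegative regularizing parameter is computed deterministically from the function values, gradient norms and Hessian eigenvalues seen so far. Let $\Delta$ bound both $f(x_0)-\inf f$ and $\|\nabla f(x_0)\|^{3/2}/\sqrt L$, and let $K=\Delta\sqrt L\,\varepsilon^{-3/2}$ exceed an absolute constant. The best worst-case number of iterations needed to reach gradient norm $\varepsilon$ is then $\Theta(K\min\{n,K\}^{1/3})$. For $n\ge K$, no such rule improves on those of Karas, Santos and Svaiter by more than a constant factor. In fixed dimension, a new rule, which lets the regularized Hessian be indefinite, lowers the order from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$.

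**Keywords:** nonconvex minimization; Newton's method; regularization; worst-case complexity; lower bounds.

**AMS Classification:** 90C30, 90C60, 49M15.

## Introduction

Adding a multiple of the identity to the Hessian is one of the oldest ways of globalizing Newton's method. An iteration then costs a single linear system, provided that the multiple can be written down in advance. Formulas built from the gradient norm and the smallest eigenvalue go back to Goldfeld et al. [8]. Ueda and Yamashita [16] proved that one such formula, combined with a line search, reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. For convex functions, Mishchenko [13] and Doikov and Nesterov [7] obtained the rate $O(k^{-2})$ from the gradient norm alone.

Throughout, $f:\mathbb R^n\to\mathbb R$ is bounded below and has an $L$-Lipschitz Hessian in the Euclidean operator norm. We study the full-step iteration

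$$s_k=-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1}$$

Write $\gamma_k=\|\nabla f(x_k)\|$ and $\lambda_k=\lambda_{\min}(\nabla^2f(x_k))$. Karas, Santos and Svaiter [11] showed that the algebraic rules

$$\frac{\sqrt{\lambda_k^2+4L\gamma_k}-\lambda_k}{2}\ \le\ \mu_k\ \le\ \max\{-\lambda_k,0\}+\sqrt{L\gamma_k} \tag{2}$$

make the line search unnecessary. When $L$ is known, a few scalars thus determine an acceptable step before any system is solved. We ask how far this idea can be taken.

Faster methods use more information. Cubic regularization [15] needs $O(\varepsilon^{-3/2})$ iterations, which is optimal for second-order methods in high dimension [4], but its parameter depends on the position of the gradient relative to the eigenvectors. Birgin and Martínez [1], Gratton et al. [9] and Zhou et al. [18] reach this order with quadratic regularization (up to a logarithm in [9]). They test trial steps and use directions of negative curvature. On the negative side, Cartis et al. [5] proved a lower bound of order $\varepsilon^{-3/2}$ for a broad class of methods whose regularized matrix is positive semidefinite. These results leave open whether a better formula could give (1) the order $\varepsilon^{-3/2}$.

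Let $\sigma_k$ be the ordered list of all eigenvalues of $\nabla^2f(x_k)$. A *spectral rule* is any sequence of maps

$$\big(f(x_j),\gamma_j,\sigma_j\big)_{j\le k}\ \longmapsto\ \mu_k\ge0,\qquad -\mu_k\notin\sigma_k.$$

The maps may be discontinuous and may depend on $n$, $L$, $\Delta$ and $\varepsilon$. The matrix in (1) may be indefinite, and $f$ may increase. Both endpoints of (2) are spectral rules.

Consider the problems that satisfy

$$f(x_0)-\inf f\le\Delta,\qquad \gamma_0^{3/2}\le\Delta\sqrt L. \tag{3}$$

Let $\mathcal N$ be the least number such that some spectral rule reaches $\gamma_k\le\varepsilon$ with $k\le\mathcal N$ on all of them.

**Main Theorem.** *There are absolute constants $c,C,K_0>0$ such that, for every $n\ge1$ and $K=\Delta\sqrt L\,\varepsilon^{-3/2}\ge K_0$,*

$$c\,K\min\{n,K\}^{1/3}\ \le\ \mathcal N\ \le\ C\,K\min\{n,K\}^{1/3}.$$

The theorem has three consequences:

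(i) For $n\ge K$, the rules (2), which need $O(\Delta^{4/3}L^{2/3}\varepsilon^{-2})$ iterations, are optimal among spectral rules. The whole spectrum, unlimited memory and indefinite matrices together gain at most a constant factor.

(ii) For fixed $n$, the order $\varepsilon^{-3/2}$ is attained with one linear system per iteration and without eigenvectors, line searches or rejected steps.

(iii) For $n\le K$, the exact price of using only this information is the factor $n^{1/3}$.

Our lower bound uses the resisting-oracle idea of Nemirovsky and Yudin [14]. As in [5], it prescribes derivatives at the iterates and interpolates afterwards. The upper bound uses the familiar reading of (1) as a linearly implicit Euler step for the gradient flow; see Higham [10]. The idea that a failed test reveals useful negative curvature is found in Carmon et al. [3].

Sec. 1 collects estimates for (1). The new rule is given in Sec. 2, and its complexity is bounded in Sec. 3. Sec. 4 contains the lower bound. Sec. 5 discusses the scope of the results.

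## 1 Preliminary results

This section shows that (1) is locally a perturbed linear recursion, and that a second difference of the gradients can be measured from scalar data.

Write $f_j,g_j,H_j$ for the value, gradient and Hessian at $x_j$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line. The *projector of $H$ on $S\subset\mathbb R$* is the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalues in $S$.

Replacing $f(x)$ by $af(x/b)$ and $\mu_k$ by $a\mu_k/b^2$ maps runs of (1) to runs of (1). It preserves (3) and $K$ when $L,\Delta,\varepsilon$ are rescaled accordingly. We may therefore normalize $L$ together with either $\Delta$ or one gradient norm.

For $\mu_j>0$ put

$$\tau_j=1/\mu_j,\qquad v_0=g_0,\qquad v_{j+1}=g_j+H_js_j=-\mu_js_j,\qquad s_{-1}=0.$$

**Lemma 1.1.** *Let $L=1$. Then*

$$\|g_{j+1}-v_{j+1}\|\le\tfrac12\|s_j\|^2,\qquad \Big|f_j-f_{j+1}-\frac{\tau_j}2\langle g_j+v_{j+1},v_{j+1}\rangle\Big|\le\tfrac16\|s_j\|^3. \tag{4}$$

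*Moreover, for any fixed $k$ and $H=H_k$,*

$$(I+\tau_jH)v_{j+1}=v_j+r_j,\qquad \|r_j\|\le\tfrac12\|s_{j-1}\|^2+\|x_j-x_k\|\,\|s_j\|. \tag{5}$$

*Proof.* The bounds (4) are the usual Taylor estimates [6, Lemmas 4.1.12 and 4.1.14]. For (5), note that $(I+\tau_jH)v_{j+1}=v_{j+1}-Hs_j=g_j+(H_j-H)s_j$. □

The recursion can be read forwards or backwards.

**Lemma 1.2.** *Suppose that $(I+\tau_jH)v_{j+1}=v_j+r_j$ for $p\le j<q$, with $H$ symmetric.*

1. *Let $P$ be the projector of $H$ on $S$. If $|1+\tau_j\lambda|\ge1$ for all these $j$ and all $\lambda\in S$, then*
$$\|Pv_q\|\le\|v_p\|\sup_{\lambda\in S}\prod_{j=p}^{q-1}|1+\tau_j\lambda|^{-1}+\sum_{j=p}^{q-1}\|r_j\|.$$
2. *With $\Pi_j=\prod_{i=p}^{j-1}(I+\tau_iH)$, we have $v_p=\Pi_qv_q-\sum_{j=p}^{q-1}\Pi_jr_j$.*

*Proof.* Both items follow by induction on $q$. In item 1, the inverses of the $I+\tau_jH$ on the range of $P$ have norm at most one. □

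For $k\ge2$ and $\kappa=\mu_{k-1}/\mu_{k-2}$, define the second difference

$$d_k=v_{k-2}-(1+\kappa)v_{k-1}+\kappa v_k.$$

A spectral rule does not see $d_k$. It can, however, compute $b_j=2\mu_j(f_j-f_{j+1})-\gamma_{j+1}^2$ and

$$E_k=\gamma_{k-2}^2-2(1+\kappa)b_{k-2}+(1+2\kappa+3\kappa^2)\gamma_{k-1}^2-4\kappa^2b_{k-1}+\kappa^2\gamma_k^2. \tag{6}$$

**Proposition 1.3.** *Let $L=1$, $k\ge3$, $\nu\ge1$ and $H=H_k$. Suppose that $\nu\le\mu_j\le16\nu$ and $\|v_{j+1}\|\le2$ for $k-3\le j\le k-1$. Then $\|r_{k-2}\|,\|r_{k-1}\|\le C\nu^{-2}$,*

$$d_k=\tau_{k-2}\tau_{k-1}H^2v_k-\tau_{k-2}Hr_{k-1}+\kappa r_{k-1}-r_{k-2}, \tag{7}$$

*and $\big|E_k-\|d_k\|^2\big|\le C\nu^{-2}$.*

*Proof.* The three steps have length at most $2/\nu$, so (5) gives the bound on the remainders. Identity (7) follows from

$$v_{k-2}-v_{k-1}=\tau_{k-2}Hv_{k-1}-r_{k-2},\qquad v_{k-1}-v_k=\tau_{k-1}Hv_k-r_{k-1}$$

and $\kappa\tau_{k-1}=\tau_{k-2}$. Take the inner product of the first equation with $v_k$ and of the second with $\kappa v_{k-1}$. Since $H$ is symmetric, subtracting gives

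$$\langle v_{k-2},v_k\rangle=(1-\kappa)\langle v_{k-1},v_k\rangle+\kappa\|v_{k-1}\|^2+O(\nu^{-2}).$$

By (4), $\gamma_j^2=\|v_j\|^2+O(\nu^{-2})$ and $b_j=\langle v_j,v_{j+1}\rangle+O(\nu^{-2})$ for the indices in (6). Substituting these relations in the expansion of $\|d_k\|^2$ gives $E_k+O(\nu^{-2})$. □

The dimension-free half of the upper bound is a standard estimate of the kind proved in [16]. We include it to obtain the dependence on $L$ and $\Delta$ without assuming bounded Hessians.

**Proposition 1.4.** *Under (3), any choice satisfying (2) reaches $\gamma_k\le\varepsilon$ with $k\le1+35K^{4/3}$.*

*Proof.* Normalize $L=\Delta=1$, so that $K^{4/3}=\varepsilon^{-2}$. While $\gamma_k>0$, (2) gives $\mu_k+\lambda_k>0$ and $\mu_k(\mu_k+\lambda_k)\ge\gamma_k$. Hence $\|s_k\|\le\mu_k$ and $\langle g_k,v_{k+1}\rangle\ge0$. By (4), $f_k-f_{k+1}\ge\mu_k\|s_k\|^2/3$ and $\gamma_{k+1}\le\frac32\mu_k\|s_k\|$. Therefore

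$$\gamma_{k+1}^2\le7\mu_k(f_k-f_{k+1}).$$

If $\lambda_k<0$, a move of length $2|\lambda_k|$ along a suitably signed eigenvector lowers $f$ by at least $\frac23|\lambda_k|^3$. Thus $\lambda_k\ge-2$ and $\mu_k\le2+\sqrt{\gamma_k}$. Since $\gamma_0\le1$, induction gives $\gamma_k\le9$ and $\mu_k\le5$. It follows that $\sum_k\gamma_{k+1}^2\le35$. □

## 2 The algorithm

We now state the new rule and show that its steps and its cycles are short.

Let $A$ be a sufficiently large integer, the same for all problems and dimensions. The constants $c,C$ in the proofs never depend on $A$. Put

$$m=\max\{256,\lceil n^{1/3}\rceil\},\qquad J=Am,\qquad \underline\nu=A^2m,\qquad \bar\nu=A^2m^{3/2}.$$

Define the schedule $\nu_k=\bar\nu$ for $k\le J$, and $\nu_k=\max\{\nu_{k-1}/2,\underline\nu\}$ for $k>J$.

**Algorithm 1.**

Input: $x\in\mathbb R^n$ and $L>0$

1. **while** $\nabla f(x)\ne0$ **do**
2. &emsp;$x_0\leftarrow x$, $G\leftarrow16\gamma_0$, $k\leftarrow0$, alarm $\leftarrow$ off
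3. &emsp;**repeat**
4. &emsp;&emsp;**if** the alarm is off, $k>J$ and $E_k>A^2(\nu_k/\bar\nu)^4G^2$ **then** alarm $\leftarrow$ on
5. &emsp;&emsp;$\nu\leftarrow\bar\nu$ if the alarm is on, and $\nu\leftarrow\nu_k$ otherwise
6. &emsp;&emsp;Let $\mu_k$ be the first of the numbers $\mu=(1+i/n)\nu\sqrt{LG}$, $i=0,\dots,n$, that maximizes $\operatorname{dist}(-\mu,\sigma_k)$
7. &emsp;&emsp;Compute $x_{k+1}$ by (1), and set $k\leftarrow k+1$
8. &emsp;**until** $\gamma_k>G$, or $k=3J$ and the alarm is off
9. &emsp;$x\leftarrow x_k$
10. **end while**

We add four comments.

i) Algorithm 1 is a spectral rule. It uses neither $\Delta$ nor $\varepsilon$.

ii) One pass through Steps 2–9 is a *cycle*, and indices restart with each cycle. A cycle *overflows* if it ends with $\gamma_k>G$. Otherwise it is *complete*. The number $\nu$ in Step 5 is the *level* of the step.

iii) When discussing one cycle we normalize $L=G=1$. Then $\gamma_0=1/16$, and $\gamma_k\le1$ at every point from which a step is taken. The $n+1$ open intervals of radius $\nu/(2n)$ about the points $-\mu$ of Step 6 are disjoint, so one of them contains no eigenvalue. Hence a step of level $\nu$ satisfies

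$$\nu\le\mu_k\le2\nu,\qquad\|(H_k+\mu_kI)^{-1}\|\le2n/\nu. \tag{8}$$

iv) The level $\bar\nu$, of order $\sqrt n$, is safe whatever the direction of the gradient. The level $\underline\nu$, of order $n^{1/3}$, is safe if little of the gradient lies near the eigenvalue $-\mu_k$. Step 4 checks this.

**Proposition 2.1.** *Every step of a cycle satisfies $\|s_k\|\le\mu_k/A^2$ and $\|v_{k+1}\|\le2\gamma_{k+1}$.*

*Proof.* The first inequality and (4) give $\|g_{k+1}-v_{k+1}\|\le\|v_{k+1}\|/2$, which implies the second. We prove the first by induction on $k$. Since $\bar\nu^2\ge A^4n$, a step of level $\bar\nu$ satisfies $\|s_k\|\le2n/\bar\nu\le2\bar\nu/A^4$ by (8).

For any other step, $k>J$ and the alarm is off. Let $\nu=\nu_k$ and $\rho=\nu/\bar\nu$, and note that $\rho^2\ge1/m\ge1/\nu$. Proposition 1.3 applies by the induction hypothesis. Since $E_k\le A^2\rho^4$, it gives $\|d_k\|\le CA\rho^2$.

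Let $P$ be the projector of $H_k$ on $[-4\nu,-\nu/2]$. On this interval $\tau_{k-2}\tau_{k-1}\lambda^2\ge2^{-10}$ and $\tau_{k-2}|\lambda|\le4$. Hence (7) and (4) yield

$$\|Pg_k\|\le C(\|d_k\|+\nu^{-2})\le CA\rho^2.$$

Outside the interval, $|\lambda+\mu_k|\ge\nu/2$. Using (8) and $\nu\ge A^2$, we obtain

$$\|s_k\|\le\frac2\nu+\frac{2n}\nu\,CA\rho^2\le\frac{C\nu}{A^3}\le\frac{\mu_k}{A^2}.\qquad\square$$

The next result says that an alarm is always followed by growth of the gradient.

**Proposition 2.2.** *If the alarm is switched on at $x_k$, the cycle overflows within the next $J$ steps. In particular, a cycle has at most $4J$ steps.*

*Proof.* Suppose not. By Proposition 2.1, $\|v_j\|\le2$ for $j\le k+J$, and $\|s_j\|\le2\tau_j$ for $j<k+J$. Put $H=H_k$, $\nu=\nu_k$, $\rho=\nu/\bar\nu$ and $T=J/\bar\nu=1/(A\sqrt m)$. Then

$$T\le1/16,\qquad \nu\ge\underline\nu=T^{-2},\qquad \rho\ge m^{-1/2}\ge T.$$

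We show that $\|d_k\|\le C\rho^2$. Proposition 1.3 then gives $E_k\le C\rho^4<A^2\rho^4$, which contradicts Step 4. We split the spectrum of $H$ into three parts, and in each case $P$ denotes the corresponding projector.

*Eigenvalues $\lambda\ge0$.* Every $\tau_j$ is at most $T^2$, and $\sum_{j<J}\tau_j\ge T/2$. So there is $p\le k-2$ such that $t=\sum_{j=p}^{k-1}\tau_j$ lies in $[T/2,T]$. By (5), $\sum_{j=p}^{k-1}\|r_j\|\le CT^2$.

On the range of $P$, define $w_p=Pv_p$ and $w_{j+1}=(I+\tau_jH)^{-1}w_j$. Item 1 of Lemma 1.2, applied to $Pv_j-w_j$, gives $\|Pv_j-w_j\|\le CT^2$ for $p\le j\le k$. Moreover,

$$\prod_{j=p}^{k-1}(1+\tau_j\lambda)\ge\lambda^2\sum_{p\le i<j<k}\tau_i\tau_j\ge\frac{\lambda^2t(t-T^2)}2\ge\frac{\lambda^2T^2}{16},$$

so $\|H^2w_k\|\le32T^{-2}$. Since $w_{k-2}-(1+\kappa)w_{k-1}+\kappa w_k=\tau_{k-2}\tau_{k-1}H^2w_k$, we get

$$\|Pd_k\|\le C(\nu T)^{-2}+CT^2\le C\rho^2.$$

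*Eigenvalues $-\bar\nu\le\lambda<0$.* The steps $j=k,\dots,k+J-1$ have level $\bar\nu$, so $0\le1+\tau_j\lambda\le\exp(-|\lambda|/(2\bar\nu))$. With $p=k$ in item 2 of Lemma 1.2, it follows that

$$\|H^2\Pi_{k+i}P\|\le C\bar\nu^2/(i+1)^2,\qquad 0\le i\le J.$$

By (5), $\|r_k\|\le2\nu^{-2}$, and $\|r_{k+i}\|\le6i/\bar\nu^2$ for $1\le i<J$. That item, with $q=k+J$, therefore gives

$$\|H^2Pv_k\|\le C\big(T^{-2}+\rho^{-2}+J\big)\le CT^{-2}.$$

By (7), $\|Pd_k\|\le C(\nu T)^{-2}+C\rho^{-1}\nu^{-2}\le C\rho^2$.

*Eigenvalues $\lambda<-\bar\nu$.* If $\rho\ge1/64$, the trivial bound $\|d_k\|\le C$ suffices. Otherwise, for $k-4\le j<k$ we have $\mu_j\le32\nu\le\bar\nu/2$. Thus $|1+\tau_j\lambda|\ge1/(64\rho)$, while $\|r_j\|\le C\nu^{-2}$ by (5). Item 1 of Lemma 1.2, applied over two steps, gives $\|Pv_j\|\le C\rho^2$ for $j=k-2,k-1,k$. Hence $\|Pd_k\|\le C\rho^2$. □

## 3 Complexity analysis

It remains to count the cycles. A cycle may increase both $f$ and the gradient norm, so we use a potential that distinguishes two kinds of points.

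Let $\Lambda=2000A$. For $x$ with $\nabla f(x)\ne0$, put $\omega(x)=\sqrt{16L\|\nabla f(x)\|}$. Call $x$ *primed* if the projector $P$ of $\nabla^2f(x)$ on $[-\bar\nu\,\omega(x),\Lambda\,\omega(x)]$ satisfies

$$\|P\nabla f(x)\|\ge\|\nabla f(x)\|/2.$$

This property is invariant under scaling, and it is used only in the analysis.

In the next two lemmas, $x_0,\dots,x_N$ is a cycle with $L=G=1$, so that $\omega(x_0)=1$. Let $\Gamma=\max\{1,\gamma_N\}$ and $\ell=\sum_{j<N}\|s_j\|$. By Proposition 2.2, $\sum_{j<N}\tau_j\le4J/\underline\nu=4/A$. By Proposition 2.1, $\|s_j\|\le2\tau_j$ for $j<N-1$, and $\|s_{N-1}\|^2\le\|v_N\|/A^2\le2\Gamma/A^2$. Hence, whichever Hessian of the cycle is used in (5),

$$\ell\le\frac{10\sqrt\Gamma}A,\qquad \|g_N-v_N\|+\sum_{j<N}\|r_j\|\le2\ell^2\le\frac{C\Gamma}{A^2}. \tag{9}$$

**Lemma 3.1.** *If $\gamma_N\ge\gamma_0/2$, then $x_N$ is primed.*

*Proof.* Take $H=H_N$. Suppose first that the cycle overflows. Let $P$ be the projector on the complement of $(-4\bar\nu,0)$. There $|1+\tau_j\lambda|\ge1$ for all $j$, so Lemma 1.2 and (9) give

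$$\|Pg_N\|\le1/16+C\gamma_N/A^2\le\gamma_N/2.$$

Since $\omega(x_N)>4$, the point $x_N$ is primed.

Suppose now that the cycle is complete. Its last $J$ steps have level $\underline\nu$. Let $P$ be the projector on the complement of $(-6\underline\nu,\Lambda/2)$. Over these steps, each factor $|1+\tau_j\lambda|$ is at least one. Their product is at least $2^J$ for $\lambda\le-6\underline\nu$, and at least $\lambda J/(2\underline\nu)\ge500$ for $\lambda\ge\Lambda/2$. Therefore

$$\|Pg_N\|\le2/500+C/A^2\le1/64\le\gamma_N/2.$$

Since $\omega(x_N)>1/2$ and $\bar\nu\ge16\underline\nu$, the point $x_N$ is again primed. □

**Lemma 3.2.**

1. *Every cycle satisfies $f_N\le f_0+C\Gamma^{3/2}/A^2$.*
2. *If $x_0$ is primed and the cycle is complete, then $f_N\le f_0-c/A$.*
3. *If $x_0$ is primed, then $\inf f\le f_0-c/A$.*

*Proof.* Take $H=H_0$, $h_j=x_j-x_0$ and $\varphi(h)=\langle g_0,h\rangle+\frac12\langle Hh,h\rangle$. Let $P^+$ be the projector on $[-\underline\nu,\infty)$, and let $P^-=I-P^+$. Then

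$$f_N-f_0\le\varphi(P^-h_N)+\varphi(P^+h_N)+\ell^3/6.$$

The first term is at most $\max_t(t-\underline\nu t^2/2)\le A^{-2}$.

For the second term, Taylor's estimate and (4) give $\|g_0+Hh_{j+1}-v_{j+1}\|\le\ell^2$. Since $v_{j+1}=-\mu_js_j$ and $\mu_j\ge\underline\nu$,

$$\begin{aligned}\varphi(P^+h_{j+1})-\varphi(P^+h_j)&=\langle g_0+Hh_{j+1},P^+s_j\rangle-\tfrac12\langle HP^+s_j,P^+s_j\rangle\\&\le-\tfrac12\tau_j\|P^+v_{j+1}\|^2+\ell^2\|s_j\|.\end{aligned}$$

Summing and using (9), we obtain

$$f_N-f_0\le-\frac12\sum_{j<N}\tau_j\|P^+v_{j+1}\|^2+\frac{C\Gamma^{3/2}}{A^2}, \tag{10}$$

which proves item 1.

For item 2, let $P'$ and $P''$ be the projectors on $[-\bar\nu,-\underline\nu)$ and $[-\underline\nu,\Lambda]$. The first $J$ steps have level $\bar\nu$. On the first interval they satisfy $0\le1+\tau_j\lambda\le\exp(-\underline\nu/(2\bar\nu))$. Item 2 of Lemma 1.2 and (9) give

$$\|P'g_0\|\le2\exp(-A\sqrt m/2)+C/A^2\le1/64.$$

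As $x_0$ is primed, $\|P''g_0\|\ge1/64$.

We have $\sum_{j<N}\tau_j\ge1/(2A)>1/\Lambda$, and each $\tau_j\le1/(2\Lambda)$. So there is $q<N$ with $1/(2\Lambda)\le\sum_{j<q}\tau_j\le1/\Lambda$. On the second interval, $0\le1+\tau_j\lambda\le\exp(\tau_j\Lambda)$. The same item of Lemma 1.2 thus gives

$$1/64\le3\big(\|P''v_j\|+C/A^2\big),\qquad j\le q.$$

Hence $\|P^+v_j\|\ge1/200$ for $j\le q$, and item 2 follows from (10) with $\Gamma=1$.

For item 3, let $u=(P'+P'')g_0$, so that $1/32\le\|u\|\le1/16$. Taylor's estimate gives

$$f(x_0-u/\Lambda)\le f_0-\frac{\|u\|^2}{2\Lambda}+\frac{\|u\|^3}{6\Lambda^3}\le f_0-\frac cA.\qquad\square$$

We can now bound the total number of steps.

**Theorem 3.3.** *Let $f$ be bounded below with $L$-Lipschitz Hessian. Started at any $x_0$, Algorithm 1 reaches gradient norm at most $\varepsilon$ within*

$$C_1\,n^{1/3}\Big(\sqrt L\,\big(f(x_0)-\inf f\big)+\|\nabla f(x_0)\|^{3/2}\Big)\varepsilon^{-3/2}$$

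*steps, where $C_1$ is an absolute constant.*

*Proof.* Let $\alpha=A^{-3/2}$ and $W(x)=(16\|\nabla f(x)\|)^{3/2}/\sqrt L$. Define

$$\Phi(x)=\begin{cases}f(x)-\alpha W(x)&\text{if $x$ is primed,}\\ f(x)+\alpha W(x)&\text{otherwise.}\end{cases}$$

The function $W$ scales like $f$, and it equals one at the start of a normalized cycle. By item 3 of Lemma 3.2, $\Phi\ge\inf f$.

We claim that a cycle starting at $x$ lowers $\Phi$ by at least $\alpha W(x)/2$. Normalize the cycle, and put $W'=W(x_N)=(16\gamma_N)^{3/2}$.

If its first point is primed and it is complete, then $W'\le64$. By item 2 of Lemma 3.2, $\Phi$ drops by at least $c/A-65\alpha\ge\alpha/2$.

Three cases remain.

- The cycle overflows. Then $x_N$ is primed by Lemma 3.1, $W'>64$, and $\Phi-f$ drops by at least $\alpha(W'-1)$.
- The first point is not primed and $x_N$ is. Then $\Phi-f$ drops by $\alpha(1+W')$.
- Neither point is primed. Then $W'<2^{-3/2}$ by Lemma 3.1, and $\Phi-f$ drops by $\alpha(1-W')$.

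In each case $\Phi-f$ drops by at least $0.6\,\alpha\max\{1,W'\}$. By item 1 of Lemma 3.2, $f$ rises by at most $CA^{-2}\max\{1,W'\}$. The claim follows for large $A$.

In the original units, each cycle that starts with gradient norm above $\varepsilon$ lowers $\Phi$ by at least $32\alpha\varepsilon^{3/2}/\sqrt L$. Initially, $\Phi-\inf f\le f(x_0)-\inf f+\alpha W(x_0)$. Each cycle has at most $4Am\le1024An^{1/3}$ steps, and $A$ is an absolute constant. □

## 4 The lower bound

This section constructs a slow example for an arbitrary spectral rule.

The negative eigenvalues will form a grid in $[-R,0]$ with spacing $O(R^{-2})$, which takes about $R^3$ variables. A gradient component of size $O(1/R)$ along one eigenvector is hidden from the rule. If the rule chooses $\mu_k>R$, its step is short. If it chooses $\mu_k\le R$, the hidden component produces a step of length at least $R$, too long for Taylor's estimates to force any decrease.

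We first need an interpolation result with constants independent of $n$. It is a variant of Whitney's construction [17]. For Lipschitz and $C^1$ extensions, it is known that a doubling condition on the set can replace the ambient dimension [12, 2]. We prove the version needed here.

**Lemma 4.1.** *Let $X\subset\mathbb R^n$ be finite and $R>0$. Suppose that, for every $r>0$, a ball of radius $5r$ contains at most $M$ points of $X$ with mutual distances at least $r$. Let $Q_x$, $x\in X$, be polynomials of degree at most two such that, for all $x,y\in X$,*

$$\|D^j(Q_x-Q_y)(x)\|\le B\|x-y\|^{3-j}\quad(j=0,1,2), \tag{11}$$

*and $\|D^jQ_x(x)\|\le R^{3-j}$ for $j=1,2$. Then there is $f\in C^\infty(\mathbb R^n)$ that equals $Q_x$ near each $x\in X$, has a Lipschitz Hessian with constant depending only on $B$ and $M$, and satisfies*

$$\inf f\ge\min_{x\in X}Q_x(x)-12R^3.$$

*Proof.* Let $\chi(z)=\chi_0(\|z\|^2)$ be smooth, with values in $[0,1]$, equal to one for $\|z\|\le1$ and to zero for $\|z\|\ge2$. Its first three derivatives have operator norms bounded independently of $n$.

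Choose $r_0\le R$ with $8r_0$ below every distance between distinct points of $X$. For $l\ge0$, let $r_l=8^lr_0$, and let $X_l$ be a maximal subset of $X$ with mutual distances at least $r_l$. Enumerate the pairs $(l,x)$, $x\in X_l$, in order of increasing $l$. For the $i$-th pair put

$$\chi_i(z)=\chi\Big(\frac{z-x}{2r_l}\Big),\qquad\theta_i=\chi_i\prod_{i'<i}(1-\chi_{i'}).$$

Let $F_i=Q_x$ if $r_l\le R$, and let $F_i$ be the constant $Q_x(x)$ otherwise. Define $f=\sum_i\theta_iF_i$.

Fix $z$, and let $r=r_l$ be the smallest radius with $\operatorname{dist}(z,X)<r_l$. Some $\chi_i$ of level $l$ equals one near $z$. Hence, near $z$, the $\theta_i$ sum to one and those of higher levels vanish. The $\chi_i$ of levels at most $l-2$ also vanish near $z$, because $\operatorname{dist}(z,X)\ge r_{l-1}$.

Thus at most $2M$ indices matter near $z$. Their centers lie within $5r$ of $z$, and $\|D^j\theta_i(z)\|\le C_Mr^{-j}$ for $j\le3$. For two such indices $i,i'$, the hypotheses give

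$$\|D^j(F_i-F_{i'})(z)\|\le C(B+1)r^{3-j},\qquad j=0,1,2.$$

Here we used that $Q_x$ is replaced by a constant only when $r>R$. For a fixed such $i'$ we have $D^3f=\sum_iD^3\big(\theta_i(F_i-F_{i'})\big)$ near $z$, so Leibniz's rule bounds $\|D^3f(z)\|$ in terms of $B$ and $M$.

Near $x\in X$ only the pair $(0,x)$ contributes, so $f=Q_x$ there. Finally, $F_i\ge Q_x(x)-12R^3$ on the support of $\chi_i$. □

**Proposition 4.2.** *There is an absolute constant $L_*$ with the following property. Let $R\ge2$, and suppose that $n\ge2R^3+3$ or $R=2$. For every spectral rule and every $N$, there are $x_0$ and $f\in C^\infty(\mathbb R^n)$ with $L_*$-Lipschitz Hessian such that*

$$f(x_0)-\inf f\le2N/R+12R^3$$

*and the iterates of (1) satisfy $\gamma_k=\sqrt2$ for $0\le k\le N$.*

*Proof.* Assume first that $q=n-3\ge2R^3$, and put $a_i=(i-1)R/q$ for $i=1,\dots,q$.

*The data shown to the rule.* At every index, supply the gradient norm $\sqrt2$ and the eigenvalues $0,1,-1,-a_1,\dots,-a_q$. Supply the function values

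$$f_0=0,\qquad f_{k+1}=f_k-2/\max\{\mu_k,R\}. \tag{12}$$

This determines $\mu_0,\dots,\mu_{N-1}$ before any function has been chosen. They are positive, since $0$ is an eigenvalue. Call $k<N$ *bold* if $\mu_k\le R$, and *cautious* otherwise. Split $\{0,\dots,N\}$ into blocks by cutting after each bold index.

*The hidden component.* Consider a block that ends with the bold index $b$. Let $a=a_i$ be the largest grid point below $\mu_b$, so that $0<\mu_b-a\le R/q$. Define, backwards through the block,

$$z_b=R(\mu_b-a),\qquad z_k=(1-\tau_ka)z_{k+1}.$$

In the last block take $i=1$, $a=0$ and $z_k=0$. In every block $0\le z_k\le R^2/q\le1/(2R)$, and hence

$$z_k\le1/4,\qquad az_k\le1/2. \tag{13}$$

*Gradients and Hessians.* Write points as $(\xi,\zeta,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^q$. Given a unit vector $u_k\in\mathbb R^2$, put

$$p_k=\sqrt{1-z_k^2}\;u_k,\qquad\beta_k=\frac{az_k^2}{1-z_k^2}\le\frac2{15}.$$

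Let $B_k$ be the operator whose matrix, in the positively oriented orthonormal basis starting with $u_k$, is

$$\begin{pmatrix}\beta_k&\sqrt{1-\beta_k^2}\\ \sqrt{1-\beta_k^2}&-\beta_k\end{pmatrix}.$$

Its eigenvalues are $\pm1$. Choose $u_0$ arbitrarily. Let $u_{k+1}$ be the direction of $\tilde p_k=(I+\tau_kB_k)^{-1}p_k$, which exists because $\mu_k\ne1$. With $e_i$ the $i$-th coordinate vector of $\mathbb R^q$, set

$$g_k=(-1,\ p_k,\ -z_ke_i),\qquad H_k=\operatorname{diag}(0,B_k,-a_1,\dots,-a_q).$$

These have the announced norm and eigenvalues. Let $x_0=0$ and $x_{k+1}=x_k+s_k$, where

$$s_k=-(H_k+\mu_kI)^{-1}g_k=\Big(\tau_k,\ -\tau_k\tilde p_k,\ \frac{z_k}{\mu_k-a}\,e_i\Big).$$

Thus $\xi$ increases strictly, no coordinate of $y$ decreases, and a bold step increases one coordinate of $y$ by exactly $R$.

Let $Q_k$ be the quadratic polynomial with value $f_k$, gradient $g_k$ and Hessian $H_k$ at $x_k$. We check the hypotheses of Lemma 4.1 for $X=\{x_0,\dots,x_N\}$. Clearly $\|g_k\|\le R^2$ and $\|H_k\|\le R$.

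*One cautious step.* Let $k$ be cautious and $\tau=\tau_k\le1/2$. By (13), $\delta=z_{k+1}-z_k=\tau az_{k+1}\le\tau/2$. Hence

$$z_{k+1}^2-z_k^2=2\tau az_k^2+2\tau az_k\delta+\delta^2=2\tau az_k^2+O(\tau^2).$$

Also, $\tilde p_k=p_k-\tau B_kp_k+O(\tau^2)$ and $\langle B_kp_k,p_k\rangle=az_k^2$. Therefore

$$\|\tilde p_k\|^2=1-z_k^2-2\tau az_k^2+O(\tau^2)=\|p_{k+1}\|^2+O(\tau^2).$$

This cancellation is what hides the growth of $z_k$.

Put $v=\nabla Q_k(x_{k+1})=-\mu_ks_k=(-1,\tilde p_k,-z_{k+1}e_i)$. The vectors $\tilde p_k$ and $p_{k+1}$ have the same direction, and $\|p_{k+1}\|\ge1/2$. It follows that $\|v-g_{k+1}\|=O(\tau^2)$ and $\|s_k\|=O(\tau)$.

Next, $\|u_{k+1}-u_k\|=O(\tau)$ and $|\beta_{k+1}-\beta_k|\le4az_{k+1}\delta=O(\tau)$. So $\|H_{k+1}-H_k\|=O(\tau)$.

Finally, $\|v\|^2=2+O(\tau^2)$ and $\|v-g_k\|=O(\tau)$, which give $\langle g_k,v\rangle=2+O(\tau^2)$. By (12),

$$Q_k(x_{k+1})=f_k-\tfrac\tau2\langle g_k+v,v\rangle=f_{k+1}+O(\tau^3).$$

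Altogether,

$$\|D^j(Q_{k+1}-Q_k)(x_{k+1})\|\le C\tau_k^{3-j},\qquad j=0,1,2. \tag{14}$$

*Condition (11).* Let $k<l$ and $d=\|x_l-x_k\|$. The coordinate $\xi$ shows that $\sum_{h=k}^{l-1}\tau_h\le d$.

If $k$ and $l$ lie in the same block, the points $x_k,\dots,x_l$ are within $Cd$ of each other. At each of them, (14) gives $\|D^j(Q_{h+1}-Q_h)\|\le C\tau_hd^{2-j}$ for $k\le h<l$. Summing over $h$ proves (11) with an absolute constant.

If they lie in different blocks, then $d\ge R\ge2$. Now (11) follows directly, since $|f_k-f_l|\le2d$, both gradients have norm $\sqrt2$, and both Hessians have norm at most $d$.

*The counting condition.* Take points of $X$ in a ball of radius $5r$, with mutual distances at least $r$. Since $\zeta$ is two-dimensional, they can be divided into at most $C$ groups in each of which $\zeta$ varies by at most $r/2$.

Order one group by index. The consecutive differences of $(\xi,y)$ have nonnegative entries and norm at least $r/2$. A sum of $h$ such vectors has norm at least $\sqrt h\,r/2$. This norm is at most $10r$, so $h\le400$. Hence $M$ is an absolute constant.

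Lemma 4.1 now provides $f$. The bound on $f(x_0)-\inf f$ holds because $f_N\ge-2N/R$. By induction on $k$, the rule applied to $f$ receives the announced data and generates $x_0,\dots,x_N$.

*The case $R=2$, with $n$ arbitrary.* Use (12) with $g_k=(-\sqrt2,0,\dots,0)$ and $H_k=0$. The points lie on a line, and $Q_{k+1}=Q_k$ for cautious $k$. Points in different blocks are at distance $d\ge1/2$ and satisfy $|f_k-f_l|\le2d$. So Lemma 4.1 applies again. □

**Theorem 4.3.** *Let $K\ge K_0$. For every spectral rule there is a $C^\infty$ problem in $\mathbb R^n$, with $L$-Lipschitz Hessian and satisfying (3), on which $\gamma_k>\varepsilon$ for all $k\le cK\min\{n,K\}^{1/3}$.*

*Proof.* Normalize $L=L_*$ and $\varepsilon=1$, so that $\Delta=K/\sqrt{L_*}$. Choose $K_0\ge2$ large enough that $\Delta\ge192$. Take $R=2$ if $n<19$, and

$$R^3=\min\{(n-3)/2,\ \Delta/24\}$$

otherwise. Apply Proposition 4.2 with $N=\lfloor R\Delta/4\rfloor$. Then $f(x_0)-\inf f\le\Delta$ and $\gamma_0^{3/2}\le2\le\Delta\sqrt L$, so (3) holds. Moreover, $N\ge cK\min\{n,K\}^{1/3}$. □

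The Main Theorem follows from Theorem 4.3, together with Theorem 3.3 when $n\le K$ and Proposition 1.4 when $n>K$.

## 5 Final remarks

For deterministic full-step rules based on function values, gradient norms and eigenvalues, the complexity under (3) is now known up to absolute constants. The rules (2) are optimal when $n\ge K$, and Algorithm 1 is optimal when $n\le K$.

Indefinite matrices are necessary for the improvement. For $n\ge2$, use (12) with $g_k=(-\sqrt2,0,\dots,0)$ and $H_k=\operatorname{diag}(0,-R,0,\dots,0)$. A rule that keeps $H_k+\mu_kI$ positive definite then has only cautious indices, and all the $Q_k$ coincide. Lemma 4.1 with $R^3=\Delta/24$ shows that such a rule needs $cK^{4/3}$ iterations, already in the plane.

Algorithm 1 is meant to establish a complexity bound, and we make no practical claim for it. Its constant $A$ is large, it needs $L$ and the eigenvalues, and it guarantees only approximate first-order stationarity.

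The lower bound does not cover damped or rejected steps, negative values of $\mu_k$, or randomized rules. The construction places the hidden component using advance knowledge of the next bold parameter, so whether randomization reduces the factor $n^{1/3}$ remains open. The exact dependence on $n$ for rules without memory is also open.
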